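\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ox}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Second-order conditions without Lipschitz gradients]{Second-order necessary optimality conditions via Lagrangian functions without Lipschitz gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

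\begin{document}

\begin{abstract}
This paper studies second-order necessary conditions for problems with inequality and equality constraints whose data are only $C^1$. An and Tuyen proved such conditions for $C^{1,1}$ data, in terms of the limiting second-order subdifferential of the Lagrangian. We show that their conclusions hold when the gradient of the Lagrangian is merely calm at the solution. Under metric subregularity, calmness along one sequence of radii gives a condition on the whole critical cone, and this threshold is exact. We then drop calmness and prove a resolvent form of the condition for all $C^1$ data, under a qualification that is automatic in the $C^{1,1}$ case and in the unconstrained case. The qualification cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

Second-order optimality conditions for data that are not twice differentiable have been studied for four decades. Hiriart-Urruty et al.~\cite{HSN} treated $C^{1,1}$ problems with generalized Hessian matrices. For $C^1$ problems, Jeyakumar and Luc~\cite{JL} worked with approximate Hessians, and Ginchev and Ivanov~\cite{GI} with second-order directional derivatives. Bedna\v{r}\'{\i}k and Pastor~\cite{BP} showed that, in conditions of Dini type, a one-point stability property can replace the Lipschitz continuity of the gradient.

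Another line of work uses the limiting second-order subdifferential $\partial^2$ of Mordukhovich~\cite{M06}. Chieu et al.~\cite[Theorem~3.7]{CLY} proved that at a local minimizer $\ox$ of a $C^{1,1}$ function $f$, every $v$ admits $z\in\partial^2f(\ox)(v)$ with $\la z,v\ra\ge0$. Feng and Li~\cite{FL} obtained a Taylor formula in terms of $\partial^2$. With its help, An and Tuyen~\cite[Theorem~3.5]{AT} extended the condition to the Lagrangian $\LL$ of a constrained $C^{1,1}$ problem. Their directions $v$ are tangent to the set $X^0$ of feasible points at which all constraints with positive multipliers are active. Huyen et al.~\cite{HJT1,HJT2} have since carried this theorem over to sparsity constraints. All these results assume locally Lipschitz gradients, and the proofs in \cite{AT,HJT1,HJT2} depend on the resulting local boundedness of $\partial^2$.

Beyond $C^{1,1}$, necessary conditions are available in terms of Fr\'echet coderivatives; see \cite{CLY,AXY} for $C^1$ functions, where calmness of the derivative appears, and \cite{KKMP} for prox-regular functions. These conditions restrict the elements of a set that may be empty even for $C^{1,1}$ data, as is stressed in~\cite{HJT1}. They do not assert that a second-order subgradient exists. We know of no pointbased existence statement of the above type for general $C^1$ data.

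We extend \cite[Theorem~3.5]{AT} beyond $C^{1,1}$ data in two ways, each containing its second-order assertions. Theorem~\ref{thm:calm} keeps the conclusions and assumes only that $\nabla_x\LL$ is calm at $\ox$. Under metric subregularity it reaches every critical direction as soon as
\[
\liminf_{t\downarrow0}\omega(t)/t<\infty,
\]
where $\omega(t)$ measures the size of $\nabla_x\LL$ within distance $t$ of $\ox$. Theorem~\ref{thm:C1} makes no assumption on this size. For every tangent $v$ to $X^0$ and every $\eps>0$, it gives
\[
z\in\partial^2\LL(\ox,\lambda,\mu)(v-\eps Pz)\quad\text{with}\quad\la z,v\ra\ge0,
\]
where $P$ projects onto the orthogonal complement of the normal cone to $X^0$. It requires a second-order qualification condition, which every $C^{1,1}$ problem satisfies. Theorem~\ref{thm:sharp} shows that the growth assumption on $\omega$ is the weakest possible and that the qualification condition is needed.

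Section~\ref{sec2} collects definitions and tools. Sections~\ref{sec3} and~\ref{sec4} contain the two extensions, and Section~\ref{sec5} proves their sharpness. The last section offers some concluding remarks.

\section{Preliminaries}\label{sec2}

All spaces are Euclidean, $\B$ is the closed unit ball, and $e_1,e_2,\dots$ are the coordinate vectors.

\begin{definition}[see \cite{M06,RW}]
Let $\Omega\subset\R^n$ be closed and $x\in\Omega$. The \emph{contingent cone} $T(x,\Omega)$ consists of all $v$ such that $x+t_kv_k\in\Omega$ for some $t_k\downarrow0$ and $v_k\to v$. Its polar is the \emph{regular normal cone} $\widehat N(x,\Omega)$. The \emph{limiting normal cone} $N(x,\Omega)$ consists of all limits of vectors $\nu_k\in\widehat N(x_k,\Omega)$ with $x_k\to x$ in $\Omega$. The \emph{limiting subdifferential} of a lower semicontinuous function $\psi$, finite at $x$, is
$\partial\psi(x):=\{z\mid(z,-1)\in N((x,\psi(x)),\epi\psi)\}$.
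\end{definition}

\begin{definition}[see \cite{M06}]
The \emph{limiting second-order subdifferential} of $\varphi\in C^1(\R^n)$ at $x$ is given by
\[
\partial^2\varphi(x)(v):=\{z\mid(z,-v)\in N((x,\nabla\varphi(x)),\gph\nabla\varphi)\},\quad v\in\R^n.
\]
The gradient is \emph{calm} at $\ox$ if $\|\nabla\varphi(x)-\nabla\varphi(\ox)\|=O(\|x-\ox\|)$ as $x\to\ox$.
\end{definition}

The next assertions follow from the definitions. In the last two, the graph of the gradient is changed by a linear isomorphism.

\begin{proposition}\label{prop:basic}
Let $\varphi\in C^1(\R^n)$.
\par{\rm(i)} The set $\{(x,v,z)\mid z\in\partial^2\varphi(x)(v)\}$ is closed, and it is a cone in $(v,z)$ for fixed~$x$.
\par{\rm(ii)} $\partial\la v,\nabla\varphi\ra(x)\subset\partial^2\varphi(x)(v)$.
\par{\rm(iii)} $\partial^2(\varphi+\frac\rho2\|\cdot\|^2)(x)(v)=\partial^2\varphi(x)(v)+\rho v$ for $\rho\in\R$.
\par{\rm(iv)} If $t>0$ and $\tilde\varphi(x)=t^{-2}\varphi(tx)$, then $\partial^2\tilde\varphi(x)=\partial^2\varphi(tx)$.
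\end{proposition}

We also use four standard facts.

\begin{proposition}[{see \cite[10.1, 10.10, 6.42, 9.43, 6.28]{RW}}]\label{prop:tools}
Let $\Omega,\Omega_1,\Omega_2$ be closed sets.
\par{\rm(i)} If $\psi$ is lower semicontinuous and finite at $x$, $\theta$ is locally Lipschitz, and $x$ is a local minimizer of $\psi+\theta$, then $0\in\partial\psi(x)+\partial\theta(x)$.
\par{\rm(ii)} If $N(x,\Omega_1)\cap(-N(x,\Omega_2))=\{0\}$, then $N(x,\Omega_1\cap\Omega_2)\subset N(x,\Omega_1)+N(x,\Omega_2)$.
\par{\rm(iii)} Let $F$ be a multifunction with closed graph and $0\in F(0)$. Suppose that $(0,\nu)\in N((0,0),\gph F)$ only for $\nu=0$. Then there is $\gamma\ge1$ such that $\dist(u,F^{-1}(b))\le\gamma\dist(b,F(u))$ for all $(u,b)$ near $(0,0)$.
\par{\rm(iv)} Let $0\in\Omega$ and $S=N(0,\Omega)^\perp$. For every $\eta>0$ one has $\dist(u+a,\Omega)\le\eta\|a\|$ whenever $u\in\Omega$ and $a\in S$ are small enough.
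\end{proposition}

Assertion (iv) says that $S$ lies in the Clarke tangent cone, which is the polar of $N(0,\Omega)$. The estimate is uniform in $a$ because the unit sphere of $S$ is compact.

The last lemma of this section is used in both main proofs.

\begin{lemma}\label{lem:select}
Let $D_k$ be compact sets containing $0$ in a Euclidean space, and let $\tau$ be a continuous function on that space with $\tau(0)=1$. Let $\Theta_k:D_k\to\R$ be continuous, with
\[
\Theta_k(0)=0,\qquad\Theta_k\ge-M\tau-\eta_k\ \text{ on }D_k,
\]
where $M>0$ and $\eta_k\to0$. Then, along a subsequence, there are nonnegative $\delta_k\to0$ and minimizers $u_k$ of $\Theta_k+\delta_k\|\cdot\|$ on $D_k$ such that $\Theta_k(u_k)\le0$ and $\inf_k\tau(u_k)>0$.
\end{lemma}

\begin{proof}
Comparison with $0$ gives $\Theta_k(u_k)+\delta_k\|u_k\|\le0$ for any minimizer $u_k$. Put $m_k:=\min_{D_k}\Theta_k\le0$. If $m_k\to0$, take $\delta_k:=|m_k|^{1/2}+1/k$. Then $\delta_k\|u_k\|\le|m_k|\le\delta_k^2$, so $u_k\to0$ and $\tau(u_k)\to1$. Otherwise $m_k\le-c<0$ along a subsequence. Then take $\delta_k:=0$ and note that $M\tau(u_k)\ge c-\eta_k$.
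\end{proof}

\section{Second-order necessary optimality conditions under calmness}\label{sec3}

Consider the problem
\begin{equation}\tag{P}\label{P}
\min\{f(x)\mid g_i(x)\le0,\ i\in I,\ h_j(x)=0,\ j\in J\},
\end{equation}
where $I,J$ are finite and, throughout the paper, $f,g_i,h_j\in C^1(\R^n)$. Let $X$ be the feasible set, $\ox\in X$, and $I^0(x):=\{i\in I\mid g_i(x)=0\}$. The \emph{critical cone} $C(\ox)$ consists of all $v$ with
\[
\la\nabla f(\ox),v\ra=0,\quad\la\nabla g_i(\ox),v\ra\le0\ \ (i\in I^0(\ox)),\quad\la\nabla h_j(\ox),v\ra=0\ \ (j\in J).
\]
We study the growth condition
\begin{equation}\label{growth}
f(x)\ge f(\ox)+\tfrac\rho2\|x-\ox\|^2\quad\text{for all }x\in X\text{ near }\ox.
\end{equation}
For $\rho=0$ it says that $\ox$ is a local solution. It holds for some $\rho>0$ exactly when $\ox$ is an isolated local solution of order~$2$.

\begin{definition}
The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\ox$ if there are $\kappa>0$ and an open neighborhood $U$ of $\ox$ such that
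\begin{equation}\label{mscq}
\dist(x,X)\le\kappa\Big(\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|\Big),\quad x\in U.
\end{equation}
\end{definition}

The Lagrangian is $\LL(x,\lambda,\mu):=f(x)+\sum_i\lambda_ig_i(x)+\sum_j\mu_jh_j(x)$. We always take $\partial^2\LL$ with respect to $x$, for fixed $(\lambda,\mu)$.

\begin{definition}
The set $\Lambda(\ox)$ of \emph{Lagrange multipliers} consists of all $(\lambda,\mu)$ with $\nabla_x\LL(\ox,\lambda,\mu)=0$, $\lambda_i\ge0$ and $\lambda_ig_i(\ox)=0$ for $i\in I$. A multiplier is \emph{basic} if the gradients $\nabla g_i(\ox)$ with $\lambda_i>0$ and $\nabla h_j(\ox)$ with $\mu_j\ne0$ are linearly independent. We denote the finite set of basic multipliers by $E(\ox)$, and put
\[
X^0(\lambda):=\{x\in X\mid g_i(x)=0\text{ whenever }\lambda_i>0\}.
\]
\end{definition}

We first show that the sets $X^0(\lambda)$ of \cite{AT} together contain every critical direction, at every scale. The idea comes from the identifiable sets of Drusvyatskiy and Lewis~\cite{DL}, who relate such sets to critical cones. The estimate at every scale is what we shall need.

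\begin{proposition}\label{prop:cover}
Let $\ox$ be a local solution of \eqref{P} at which the MSCQ holds. Then $E(\ox)\neq\emptyset$. For every $v\in C(\ox)$ and all small $t>0$ there are $(\lambda^t,\mu^t)\in E(\ox)$ and $x_t\in X^0(\lambda^t)$ with $x_t=\ox+tv+o(t)$. Consequently,
\begin{equation}\label{cover}
C(\ox)=\bigcup_{(\lambda,\mu)\in E(\ox)}T(\ox,X^0(\lambda)).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $x\in X\cap U$ locally minimizes on $X$ a function $\theta$ that is $\ell$-Lipschitz near $x$. Then $x$ is an unconstrained local minimizer of $\theta+\ell\dist(\cdot,X)$, and hence of $\theta$ plus $\ell$ times the right-hand side of \eqref{mscq}. The sum rule gives
\begin{equation}\label{kkt}
0\in\partial\theta(x)+\sum_{i\in I^0(x)}\lambda_i\nabla g_i(x)+\sum_{j\in J}\mu_j\nabla h_j(x),\qquad 0\le\lambda_i\le\kappa\ell,\quad|\mu_j|\le\kappa\ell.
\end{equation}
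In particular, $\Lambda(\ox)\ne\emptyset$.

Put $c:=\nabla f(\ox)$. For $A\subset I^0(\ox)$, let $K_A$ be the polyhedral cone generated by $\nabla g_i(\ox)$, $i\in A$, and $\pm\nabla h_j(\ox)$, $j\in J$. If $-c\in K_A$, Carath\'eodory's theorem gives a basic multiplier with $\lambda_i=0$ for $i\notin A$. Thus $E(\ox)\ne\emptyset$. Choose $\delta>0$ such that $\dist(-c,K_A)>2\delta$ for each of the finitely many $A$ with $-c\notin K_A$.

Let $v\in C(\ox)$. The right-hand side of \eqref{mscq} at $\ox+tv$ is $o(t)$, so there are $p_t\in X$ with $p_t=\ox+tv+o(t)$. Let $x_t$ minimize $\theta_t(x):=\la c,x\ra+\delta\|x-p_t\|$ over $X\cap(p_t+t\B)$. For any fixed $(\lambda,\mu)\in\Lambda(\ox)$,
\[
\la c,x_t-\ox\ra=-\sum_i\lambda_ig_i(x_t)-\sum_j\mu_jh_j(x_t)+o(t)\ge o(t).
\]
Since $\la c,v\ra=0$, it follows that
$\delta\|x_t-p_t\|\le\la c,p_t-\ox\ra-\la c,x_t-\ox\ra\le o(t)$.
So $x_t=\ox+tv+o(t)$, and $x_t$ locally minimizes $\theta_t$ on $X$ for small $t$.

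Apply \eqref{kkt} to $\theta_t$ with $\ell=\|c\|+\delta$. The multipliers are bounded, the gradients are continuous, and $I^0(x_t)\subset I^0(\ox)$ for small $t$. Hence $\dist(-c,K_{I^0(x_t)})\le2\delta$ for small $t$, that is, $-c\in K_{I^0(x_t)}$. This gives a basic multiplier with $x_t\in X^0(\lambda^t)$.

As $E(\ox)$ is finite, the inclusion ``$\subset$'' in \eqref{cover} follows. For the opposite inclusion, linearize the constraints defining $X^0(\lambda)$ and use $\nabla_x\LL(\ox,\lambda,\mu)=0$.
\end{proof}

The next lemma replaces both the Taylor formula of \cite{FL} and the local boundedness of $\partial^2\varphi$. We minimize the auxiliary function from the classical proof of Taylor's theorem, but over a full-dimensional set instead of a segment. This produces subgradients that are automatically bounded.

\begin{lemma}\label{lem:calm}
Let $\varphi\in C^1(\R^n)$, $\varphi(0)=0$ and $\|v\|=1$. Suppose that $t_k\downarrow0$, $v_k\to v$ and $K>0$ satisfy
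\[
\varphi(t_kv_k)\ge0,\qquad\|\nabla\varphi\|\le Kt_k\ \text{ on }2t_k\B.
\]
Then there is $z\in\partial^2\varphi(0)(v)$ with $\la z,v\ra\ge0$.
\end{lemma}

\begin{proof}
Put $\varphi_k(x):=t_k^{-2}\varphi(t_kx)$ and $\psi_k:=\la v,\nabla\varphi_k\ra$. Then $\|\nabla\varphi_k\|\le K$ on $2\B$, and $\varphi_k(v)\ge-\eta_k$ for large $k$, where $\eta_k:=K\|v_k-v\|\to0$. Define
\begin{gather*}
\tau(x):=1-\la v,x\ra,\qquad d(x):=\dist(x,\R_+v),\qquad D:=\{x\mid\tau(x)\ge0,\ d(x)\le1\},\\
\Theta_k:=\varphi_k+\tau\psi_k+7Kd.
\end{gather*}
We have $D\subset2\B$ and $\Theta_k(0)=0$. On $D$ we also have $\|x-v\|\le\tau(x)+d(x)$ and $\tau\le1+d$. Hence $\varphi_k\ge-\eta_k-K(\tau+d)$ and $\tau\psi_k\ge-K\tau$, so
\begin{equation}\label{lower1}
\Theta_k\ge-\eta_k-2K\tau+6Kd\ge-\eta_k-2K+4Kd\quad\text{on }D.
\end{equation}
By Lemma~\ref{lem:select}, along a subsequence there are minimizers $x_k$ of $\Theta_k+\delta_k\|\cdot\|$ on $D$ with $\delta_k\to0$, $\Theta_k(x_k)\le0$ and $\tau_k:=\tau(x_k)$ bounded away from zero. By \eqref{lower1}, $d(x_k)\le\frac12+o(1)$. So $x_k$ is an interior point of $D$ for large $k$.

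Since $\psi_k$ is continuous,
\[
(\tau\psi_k)(x')-(\tau\psi_k)(x)=\tau(x)\big(\psi_k(x')-\psi_k(x)\big)-\psi_k(x)\la v,x'-x\ra+o(\|x'-x\|).
\]
Thus $\partial(\tau\psi_k)(x)=\tau(x)\partial\psi_k(x)-\psi_k(x)v$ wherever $\tau(x)>0$; this holds first for regular subgradients and then for their limits. Proposition~\ref{prop:tools}(i) now gives $z_k\in\partial\psi_k(x_k)$, $p_k\in\partial d(x_k)\subset\B$ and $b_k\in\B$ such that
\begin{equation}\label{stat1}
\tau_kz_k=\psi_k(x_k)v-\nabla\varphi_k(x_k)-7Kp_k-\delta_kb_k.
\end{equation}
In particular, $\{z_k\}$ is bounded. Convexity of $d$ yields $\la p_k,v\ra\le d(x_k+v)-d(x_k)\le0$. When we take the inner product of \eqref{stat1} with $v$, the first two terms on the right cancel, and we get $\tau_k\la z_k,v\ra\ge-\delta_k$. By Proposition~\ref{prop:basic}, $z_k\in\partial^2\varphi(t_kx_k)(v)$, and any cluster point of $\{z_k\}$ has the required properties.
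\end{proof}

\begin{remark}
A mean value argument for $\la v,\nabla\varphi\ra$ alone would not suffice. The function $\psi(x)=-x_1+\max\{x_1-|x_2|^{1/2},0\}$ on $\R^2$ is continuous, calm at $0$, and vanishes on $\R_+e_1$. Yet every $z\in\partial\psi(0)$ has $z_1=-1$.
\end{remark}

When $E(\ox)\neq\emptyset$, put
\[
\omega(t):=\max\{\|\nabla_x\LL(x,\lambda,\mu)\|\mid\|x-\ox\|\le t,\ (\lambda,\mu)\in E(\ox)\}.
\]
We can now state the first main result.

\begin{theorem}\label{thm:calm}
Suppose that \eqref{growth} holds with some $\rho\ge0$.
\par{\rm(i)} Let $(\lambda,\mu)\in\Lambda(\ox)$ and let $\nabla_x\LL(\cdot,\lambda,\mu)$ be calm at $\ox$. Then for every $v\in T(\ox,X^0(\lambda))$ there is $z$ such that
\begin{equation}\label{sonc}
z\in\partial^2\LL(\ox,\lambda,\mu)(v),\qquad\la z,v\ra\ge\rho\|v\|^2.
\end{equation}
\par{\rm(ii)} Let the MSCQ hold at $\ox$, and assume only that
\begin{equation}\label{liminf}
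\liminf_{t\downarrow0}\omega(t)/t<\infty.
\end{equation}
Then for every $v\in C(\ox)$ there are $(\lambda,\mu)\in E(\ox)$ and $z$ satisfying \eqref{sonc}.
\end{theorem}

\begin{proof}
For $(\lambda,\mu)\in\Lambda(\ox)$ put
\begin{equation}\label{reduce}
\varphi(x):=\LL(\ox+x,\lambda,\mu)-f(\ox)-\tfrac\rho2\|x\|^2,\qquad\Omega:=X^0(\lambda)-\ox.
\end{equation}
Since $\LL(\cdot,\lambda,\mu)=f$ on $X^0(\lambda)$, we have
\begin{equation}\label{normal}
\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\varphi\ge0\ \text{ on }\Omega\text{ near }0.
\end{equation}
Also $\partial^2\LL(\ox,\lambda,\mu)(v)=\partial^2\varphi(0)(v)+\rho v$. For $v=0$ take $z=0$. By homogeneity, it remains to check the assumptions of Lemma~\ref{lem:calm} for $\|v\|=1$.

(i) Take $t_k\downarrow0$ and $v_k\to v$ with $t_kv_k\in\Omega$. For large $k$ the assumptions follow from \eqref{normal} and calmness.

(ii) By \eqref{liminf}, there are $t_k\downarrow0$ with $\omega(2t_k)=O(t_k)$. Apply Proposition~\ref{prop:cover} at $t=t_k$, and pass to a subsequence along which the basic multiplier is constant. For this multiplier, $v_k:=(x_{t_k}-\ox)/t_k$ satisfies $v_k\to v$ and $t_kv_k\in\Omega$. Moreover, $\|\nabla\varphi\|\le\omega(2t_k)+2\rho t_k$ on $2t_k\B$.
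\end{proof}

\begin{remark}
For $C^{1,1}$ data, assertion (i) with $\rho=0$ and with $\rho>0$ gives assertions (ii) and (iii) of \cite[Theorem~3.5]{AT}. Here only the Lagrangian is restricted, and only relative to the point $\ox$. In (ii) the multiplier may depend on $v$, as it does in the classical smooth theory~\cite{BT}.
\end{remark}

\begin{example}\label{ex:calm}
Let $q(t)=\int_0^ts\sin(1/s)\,ds$, and minimize $x_3$ subject to $q(x_2)-x_1^2-x_3\le0$ and $x_2=0$. At $\ox=0$ the only multiplier is $(\lambda,\mu)=(1,0)$, and $\LL=q(x_2)-x_1^2$. The gradient of $\LL$ is calm at $0$ but not Lipschitz near $0$, so \cite[Theorem~3.5]{AT} does not apply. We have $e_1\in T(0,X^0(\lambda))$ and
\begin{equation}\label{sep}
\partial^2\LL(0,\lambda,\mu)(w)=\{-2w_1\}\times\partial^2q(0)(w_2)\times\{0\}.
\end{equation}
Thus \eqref{sonc} fails for $v=e_1$, and Theorem~\ref{thm:calm} rejects this stationary point.
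\end{example}

\section{Second-order necessary optimality conditions without calmness}\label{sec4}

For general $C^1$ data the form of the condition has to change. Indeed, $f(x)=|x|^{3/2}$ has a minimum at $0$, while $\partial^2f(0)(v)=\emptyset$ for all $v\ne0$. We shall let the argument of $\partial^2\LL$ move along a subspace.

\begin{definition}
For $(\lambda,\mu)\in\Lambda(\ox)$, let $S:=N(\ox,X^0(\lambda))^\perp$. Let $P$ and $Q$ be the orthogonal projections onto $S$ and $S^\perp$. The \emph{second-order qualification condition} holds for $(\lambda,\mu)$ if
\begin{equation}\tag{SQ}\label{SQ}
\partial^2\LL(\ox,\lambda,\mu)(0)\cap S^\perp=\{0\}.
\end{equation}
\end{definition}

Conditions of this type come from the second-order calculus of Mordukhovich and Rockafellar~\cite{MR}. If the gradients of the active constraints are linearly independent, or if the constraints are affine, then $S^\perp$ is the span of these gradients. Condition \eqref{SQ} holds for all $C^{1,1}$ problems, since then $\partial^2\LL(\ox,\lambda,\mu)(0)=\{0\}$. It also holds for all unconstrained problems, since then $S^\perp=\{0\}$.

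The next lemma shows that under \eqref{SQ} the component $Qx$ can be moved freely with only a Lipschitz change of the gradient.

\begin{lemma}\label{lem:lift}
Let $\varphi\in C^1(\R^n)$ and a closed set $\Omega\ni0$ satisfy \eqref{normal}. Let $S=N(0,\Omega)^\perp$, let $Q$ be the orthogonal projection onto $S^\perp$, and assume that $\partial^2\varphi(0)(0)\cap S^\perp=\{0\}$. Then there is $\gamma\ge1$ with the following properties.
\par{\rm(i)} For all small $x\in\R^n$ and $d\in S^\perp$ there is $x'$ such that
\begin{gather}
Q(x'-x)=d,\qquad\|x'-x\|\le\gamma\|d\|,\qquad\|\nabla\varphi(x')-\nabla\varphi(x)\|\le\gamma\|d\|,\label{lift1}\\
\varphi(x')\le\varphi(x)+\la\nabla\varphi(x),x'-x\ra+2\gamma^2\|d\|^2.\label{lift2}
\end{gather}
\par{\rm(ii)} For all small $x$ one has $\varphi(x)\ge-7\gamma^2\sigma(\|\nabla\varphi(x)\|+\sigma)$, where $\sigma=\dist(x,\Omega)$.
\end{lemma}

\begin{proof}
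(i) Define $F:\R^{2n}\rightrightarrows S^\perp$ by $F(x,y):=\{Qx\}$ if $y=\nabla\varphi(x)$, and $F(x,y):=\emptyset$ otherwise. For $\nu\in S^\perp$, the vector $(0,0,\nu)$ is a limiting normal to $\gph F$ at the origin if and only if $\nu\in\partial^2\varphi(0)(0)$, that is, $\nu=0$. Proposition~\ref{prop:tools}(iii), with $u=(x,\nabla\varphi(x))$ and $b=Qx+d$, gives a point satisfying \eqref{lift1}.

To obtain \eqref{lift2} as well, let $d\ne0$ and apply this fact $l$ times in succession, with $d/l$ in place of $d$. We get a polygonal path of length at most $\gamma\|d\|$ from $x$ to a point $x'$ satisfying \eqref{lift1}. At its vertices, $\|\nabla\varphi-\nabla\varphi(x)\|\le\gamma\|d\|$. Its edges have length at most $\gamma\|d\|/l$, and $\nabla\varphi$ is uniformly continuous on bounded sets. So for large $l$ we have $\|\nabla\varphi-\nabla\varphi(x)\|\le2\gamma\|d\|$ on the whole path. Integration along the path gives \eqref{lift2}.

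(ii) Put $x^0:=x$. Given $x^j$, let $u^j$ be a nearest point of $\Omega$ and put $\sigma_j:=\|u^j-x^j\|$. Obtain $x^{j+1}$ from $x^j$ by (i), with $d=Q(u^j-x^j)$. Then $x^{j+1}-u^j$ lies in $S$ and has norm at most $(1+\gamma)\sigma_j$. Proposition~\ref{prop:tools}(iv) with $\eta=1/(2+2\gamma)$ yields $\sigma_{j+1}\le\sigma_j/2$. By induction,
\[
\|x^j-x\|\le2\gamma\sigma,\qquad\|\nabla\varphi(x^j)-\nabla\varphi(x)\|\le2\gamma\sigma.
\]
As $\sigma\le\|x\|$, all steps are legitimate when $x$ is small. The sequence converges to a point $u\in\Omega$ near $0$. Summing \eqref{lift2}, we get
\[
0\le\varphi(u)\le\varphi(x)+\sum_{j\ge0}\Big[(\|\nabla\varphi(x)\|+2\gamma\sigma)\gamma\sigma_j+2\gamma^2\sigma_j^2\Big]\le\varphi(x)+7\gamma^2\sigma(\|\nabla\varphi(x)\|+\sigma).\qedhere
\]
\end{proof}

The second main result follows. In its proof, the term $\frac\eps2\|Py\|^2$ imitates a Moreau envelope in the directions of $S$. Moreau envelopes were used in \cite{KKMP} to reduce prox-regular functions to $C^{1,1}$ ones. That reduction is not available for general $C^1$ functions, so we work directly on the graph of the gradient.

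\begin{theorem}\label{thm:C1}
Suppose that \eqref{growth} holds with some $\rho\ge0$.
\par{\rm(i)} Let $(\lambda,\mu)\in\Lambda(\ox)$ satisfy \eqref{SQ}. Then for every $v\in T(\ox,X^0(\lambda))$ and every $\eps>0$ there is $z$ such that
\begin{equation}\label{resolvent}
z\in\partial^2\LL(\ox,\lambda,\mu)(v-\eps Pz),\qquad\la z,v\ra\ge\frac{\rho}{1+\eps\rho}\|v\|^2.
\end{equation}
\par{\rm(ii)} Let the MSCQ hold at $\ox$ and let all basic multipliers satisfy \eqref{SQ}. Then for every $v\in C(\ox)$ there is $(\lambda,\mu)\in E(\ox)$ such that \eqref{resolvent} has a solution $z$ for each $\eps>0$.
\end{theorem}

\begin{proof}
Assertion (ii) follows from (i) and \eqref{cover}. To prove (i), define $\varphi$ and $\Omega$ by \eqref{reduce}. They satisfy the assumptions of Lemma~\ref{lem:lift}. Moreover, there is $c>0$ such that
\begin{equation}\label{apriori}
\|z\|\le c(\|w\|+\|Pz\|)\quad\text{whenever $x$ is near $0$ and }z\in\partial^2\varphi(x)(w).
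\end{equation}
Otherwise, normalizing $z$ and using Proposition~\ref{prop:basic}(i), we would find a unit vector in $\partial^2\varphi(0)(0)\cap S^\perp$.

In Steps 1 and 2 we show that, for all $v\in T(0,\Omega)$ and $\eps>0$,
\begin{equation}\label{claim}
\text{there is }z\in\partial^2\varphi(0)(v-\eps Pz)\text{ with }\la z,v\ra\ge0.
\end{equation}
We may assume that $\|v\|=1$. Take $t_k\downarrow0$ and $v_k\to v$ with $t_kv_k\in\Omega$. Put $\varphi_k(x):=t_k^{-2}\varphi(t_kx)$ and $\Omega_k:=t_k^{-1}\Omega$. Proposition~\ref{prop:tools}(iv) at $u=t_kv_k$ shows that
\begin{equation}\label{sheet}
\dist(v+b,\Omega_k)\to0\quad\text{uniformly for $b$ in bounded subsets of }S.
\end{equation}
The estimates of Lemma~\ref{lem:lift} are invariant under this scaling. So they hold for $\varphi_k$ and $\Omega_k$, with the same $\gamma$, on any given bounded set once $k$ is large.

\emph{Step 1: a lower estimate.} For $s\in[0,1]$ and $a\in S$ write
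\[
\tau=1-s,\qquad x=sv+a,\qquad y=\nabla\varphi_k(x).
\]
Fix $R>0$, and let $\|a\|\le R$ and $k$ be large. Lemma~\ref{lem:lift}(i) with $d=\tau Qv$ gives a point $x'\in v+S$ with $\|x'-v\|\le R+\gamma+1$ and $\|\nabla\varphi_k(x')\|\le\|y\|+\gamma$. By \eqref{sheet}, $\dist(x',\Omega_k)\le\sigma_k$, where $\sigma_k\to0$ depends on $R$ but not on $(s,a)$. The vector $x'-x-\tau v$ lies in $S$ and has norm at most $2\gamma\tau$. Hence the two parts of Lemma~\ref{lem:lift} give
\[
-7\gamma^2\sigma_k(\|y\|+\gamma+\sigma_k)\le\varphi_k(x')\le\varphi_k(x)+\tau\la y,v\ra+2\gamma\tau\|Py\|+2\gamma^2\tau^2.
\]
The last two terms add up to at most $\frac\eps4\|Py\|^2+M\tau$, where $M:=2\gamma^2+4\gamma^2/\eps$. Taking $R=1,4,9,\dots$ in turn, we choose a subsequence and relabel it so that $k^2t_k\to0$ and
\[
\varphi_k(x)+\tau\la y,v\ra+\tfrac\eps4\|Py\|^2+M\tau\ge-\tfrac1k(\|y\|+1)
\]
for all $(s,a)\in D_k:=[0,1]\times(S\cap k^2\B)$. Then the function
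\[
\Theta_k(s,a):=\varphi_k(x)+\tau\la y,v\ra+\tfrac\eps2\|Py\|^2+\tfrac1k(\|y\|+\|a\|)
\]
satisfies $\Theta_k(0,0)=0$ and
\begin{equation}\label{lower2}
\Theta_k(s,a)\ge\tfrac\eps4\|Py\|^2+\tfrac1k\|a\|-M\tau-\tfrac1k\quad\text{on }D_k.
\end{equation}

\emph{Step 2: stationarity.} Lemma~\ref{lem:select} gives, along a subsequence, minimizers $(s_k,a_k)$ of $\Theta_k+\delta_k\|\cdot\|$ on $D_k$ with $\delta_k\to0$, $\Theta_k(s_k,a_k)\le0$ and $\tau_k:=1-s_k$ bounded away from zero. Let $x_k,y_k$ be the corresponding vectors. By \eqref{lower2}, $\{Py_k\}$ is bounded, and $\|a_k\|\le Mk+1<k^2$ for large $k$. Also $t_kx_k\to0$. The sequence $\{y_k\}$ itself may be unbounded.

The constraints $s\le1$ and $\|a\|\le k^2$ are inactive. Therefore $(s_k,x_k,y_k)$ is a local minimizer of
\[
(s,x,y)\mapsto\varphi_k(x)+(1-s)\la y,v\ra+\tfrac\eps2\|Py\|^2+r_k(s,x,y)
\]
on the intersection of
\[
\Gamma_k:=\R\times\gph\nabla\varphi_k\quad\text{and}\quad\Pi:=\{(s,x,y)\mid s\ge0,\ x-sv\in S\}.
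\]
Here $r_k:=\frac1k(\|y\|+\|x-sv\|)+\delta_k\|(s,x-sv)\|$ has a Lipschitz constant tending to zero.

The limiting normals to $\Gamma_k$ at this point are the vectors $(0,z,-w)$ with $z\in\partial^2\varphi(t_kx_k)(w)$. Every normal to the convex cone $\Pi$ has the form $(\alpha,\nu,0)$ with $\nu\in S^\perp$ and $\alpha+\la\nu,v\ra\le0$. If two such normals add up to zero, then $w=0$ and $Pz=0$, so both vanish by \eqref{apriori}. By Proposition~\ref{prop:tools}(i) and (ii), there are normals $(0,z_k,-w_k)$ and $(\alpha_k,\nu_k,0)$ of these forms such that
\[
-\la y_k,v\ra+\alpha_k\to0,\qquad y_k+z_k+\nu_k\to0,\qquad\tau_kv+\eps Py_k-w_k\to0.
\]
Applying $P$ to the second relation gives $Pz_k+Py_k\to0$. Hence $\{Pz_k\}$ is bounded and
\[
w_k=\tau_kv-\eps Pz_k+o(1).
\]
By \eqref{apriori}, $\{z_k\}$ is bounded. The first two relations give
\[
\la z_k,v\ra=-\alpha_k-\la\nu_k,v\ra+o(1)\ge o(1).
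\]
By Proposition~\ref{prop:basic}(i), any cluster point of $\{z_k/\tau_k\}$ satisfies \eqref{claim}.

\emph{Step 3: the growth constant.} Let $v\in T(0,\Omega)$ and $\eps>0$. Put $A:=\mathrm{Id}+\eps\rho P$, $v':=A^{-1}v$ and $\eps':=\eps/(1+\eps\rho)$. Since $v'-v\in S$, \eqref{sheet} shows that $v'\in T(0,\Omega)$. By \eqref{claim}, there are $z'$ and $w$ with
\[
z'\in\partial^2\varphi(0)(w),\qquad w=v'-\eps'Pz',\qquad\la z',v'\ra\ge0.
\]
Then $z:=z'+\rho w$ belongs to $\partial^2\LL(\ox,\lambda,\mu)(w)$. From $Aw=v-\eps Pz'$ we get $w=v-\eps Pz$, and therefore $z'=Az-\rho v$. It follows that
\[
0\le\la z',v'\ra=\la z,v\ra-\rho\la v,A^{-1}v\ra\le\la z,v\ra-\frac{\rho}{1+\eps\rho}\|v\|^2.\qedhere
\]
\end{proof}

\begin{remark}
If $\nabla_x\LL(\cdot,\lambda,\mu)$ is $\ell$-Lipschitz near $\ox$, the solutions of \eqref{resolvent} satisfy $\|z\|\le\ell(\|v\|+\eps\|z\|)$. Letting $\eps\downarrow0$ then gives \eqref{sonc}. So Theorem~\ref{thm:C1} also contains the second-order assertions of \cite[Theorem~3.5]{AT}.

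In the unconstrained case no assumption remains. At a local minimizer $\ox$ of \emph{any} $C^1$ function $f$, every $v\in\R^n$ and $\eps>0$ admit $z\in\partial^2f(\ox)(v-\eps z)$ with $\la z,v\ra\ge0$. This extends \cite[Theorem~3.7]{CLY} from $C^{1,1}$ to $C^1$.
\end{remark}

\begin{example}
Remove the constraint $x_2=0$ from Example~\ref{ex:calm}, and let $q$ be any $C^1$ function with $q(0)=q'(0)=0$, such as $q(t)=|t|^{3/2}$. Then $S^\perp=\R e_3$, so \eqref{SQ} holds by \eqref{sep}. For $v=e_1$ and $\eps=1/4$, the inclusion in \eqref{resolvent} forces $z_1=-2(1-z_1/4)$, that is, $\la z,v\ra=-4$. Theorem~\ref{thm:C1} rejects the origin however irregular $q'$ is. In Example~\ref{ex:calm} itself, $e_2\in S^\perp$ and \eqref{SQ} fails. Thus neither of \eqref{liminf} and \eqref{SQ} implies the other.
\end{example}

\section{Sharpness of the assumptions}\label{sec5}

We now show that \eqref{liminf} cannot be replaced by any weaker bound on $\omega$, and that \eqref{SQ} cannot be dropped. The failure occurs with a single linear constraint, and it is not caused by an empty second-order subdifferential.

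\begin{theorem}\label{thm:sharp}
Let $\omega_0:(0,1]\to(0,\infty)$ satisfy $\omega_0(t)/t\to\infty$ as $t\downarrow0$. There is $f\in C^1(\R^2)$, smooth outside the origin, such that the problem $\min\{f(x)\mid x_2=0\}$ has the following properties at $\ox=0$.
\par{\rm(i)} The origin is an isolated local solution of order $2$. Its only multiplier is $\mu=0$, so that $\LL=f$, and $\omega(t)\le\omega_0(t)$ for small $t$.
\par{\rm(ii)} $\partial^2f(0)(v)=\{-2v_1\}\times\R$ for every critical direction $v=(v_1,0)$.
\par{\rm(iii)} For every nonzero critical direction, \eqref{sonc} has no solution, and \eqref{resolvent} has no solution when $0<\eps<1/2$, even with $\rho=0$.
\end{theorem}

\begin{proof}
Choose $s_j>0$, $j\ge1$, such that $s_{j+1}\ge s_j+j^2$ and $\omega_0(r)\ge(j+1)^3r$ for $r\le e^{-s_j}$. Let $\chi\in C^\infty(\R)$ be nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define a smooth function $a$ on $(0,\infty)$ by
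\[
a(r):=1+\sum_{j\ge1}\chi\Big(\frac{-\ln r-s_j}{s_{j+1}-s_j}\Big).
\]
If $-\ln r\in[s_j,s_{j+1}]$, then $j\le a(r)\le j+1$. Hence, as $r\downarrow0$,
\begin{equation}\label{slow}
a\to\infty,\quad a=O(|\ln r|),\quad ra^3\le\omega_0(r),\quad r|a'|+r^2|a''|=O(a^{-2}).
\end{equation}
Put $f(0):=0$ and, with $r=\|x\|>0$,
\[
f(x):=\big(2x_1+a(r)x_2\big)^2-x_1^2=3x_1^2+4a(r)x_1x_2+a(r)^2x_2^2.
\]
Let $p(r):=(2,a(r))$ and $H(r)w:=2\la p(r),w\ra p(r)-2w_1e_1$. By \eqref{slow}, $r|b'|+r^2|b''|\to0$ for both $b=a$ and $b=a^2$. Therefore
\begin{equation}\label{frozen}
\nabla f(x)=H(r)x+o(r),\qquad\nabla^2f(x)=H(r)+o(1).
\end{equation}

(i) We have $f(x)=O(r^2a^2)$ and $\nabla f(x)=O(ra^2)$. So $f\in C^1(\R^2)$ and $\nabla f(0)=0$. By \eqref{slow}, $ra(r)^2$ is increasing for small $r$. Thus $\omega(t)=O(ta(t)^2)$, which is at most $\omega_0(t)$ for small $t$. Finally, $f(x_1,0)=3x_1^2$.

(ii) Let $z\in\partial^2f(0)(v)$. Then $(z,-v)$ is a limit of regular normals $(z^k,-w^k)$ to $\gph\nabla f$ at points $(x^k,\nabla f(x^k))$ with $x^k\to0$.

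Suppose that $x^k\ne0$ along a subsequence, and put $r_k:=\|x^k\|$. Then
\[
z^k=\nabla^2f(x^k)w^k=2\la p(r_k),w^k\ra\,(2,a(r_k))-2w_1^ke_1+o(1).
\]
The second coordinate is bounded, so $\la p(r_k),w^k\ra\to0$. The first coordinate then gives $z_1=-2v_1$.

Otherwise $(z,-v)$ is a regular normal at the origin. The points $x=\pm r(a(r),-2)/\|p(r)\|$ have norm $r$ and are orthogonal to $p(r)$. By \eqref{frozen}, $(x,\nabla f(x))/r\to\pm(e_1,-2e_1)$. Both limits are tangent to the graph, so again $z_1+2v_1=0$.

Conversely, given $\beta\in\R$, put $w(r):=\big(v_1,\,-2v_1/a(r)+\beta/(2a(r)^2)\big)$. Then $w(r)\to v$ and $\nabla^2f(re_1)w(r)\to(-2v_1,\beta)$, so $(-2v_1,\beta)\in\partial^2f(0)(v)$.

(iii) Here $S=\R e_1$. By (ii), if $0\le\eps<1/2$ and $z\in\partial^2f(0)(v-\eps Pz)$, then $z_1=-2(v_1-\eps z_1)$. Hence $\la z,v\ra=-2v_1^2/(1-2\eps)<0$.
\end{proof}

\begin{remark}
In this construction $\|\nabla^2f(x)\|=O(\ln^2\|x\|)$, so $\nabla f$ is locally H\"older continuous with every exponent $\alpha<1$. In particular, \cite[Theorem~3.5]{AT} is false for $C^{1,\alpha}$ data, even in directions where $\partial^2\LL$ is nonempty.
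\end{remark}

\section{Concluding remarks}

Theorems~\ref{thm:calm} and~\ref{thm:sharp} determine which bounds on the gradient of the Lagrangian support the condition of An and Tuyen. Given a positive function $\omega_0$, the conclusion of Theorem~\ref{thm:calm}(ii) holds for all $C^1$ problems satisfying the MSCQ and $\omega\le\omega_0$ near $0$ if and only if $\liminf_{t\downarrow0}\omega_0(t)/t<\infty$. Beyond this threshold the condition survives in the form \eqref{resolvent}, under \eqref{SQ}. That qualification involves the normal cone to $X^0(\lambda)$. We have not expressed this cone through the constraint gradients under the MSCQ alone, and a version of Theorem~\ref{thm:C1} that is explicit in this generality remains to be found.

\end{document}
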